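# The Exact Price of an Unknown Bias Constant in Multistage Stochastic Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best tuning of a biased simulation estimator, such as a finite difference, depends on a bias constant that is usually unknown. Reweighting and pilot runs are known to reduce or remove the resulting loss when the model is held fixed and the budget grows. We ask what happens when the worst-case model is chosen after the budget, and how the answer depends on the number $k$ of sampling stages. For a constant known up to a large factor $L$, we determine the minimax ratio between the mean square error of a $k$-stage estimator and that of the optimally tuned sample average, including its leading constant. The ratio has order $(\log L\cdot\log^{(k)}L)^r$, where $\log^{(k)}$ is the $k$-fold logarithm and $r$ is the classical rate exponent. An optimal procedure must spend almost its whole budget in the first stage and must randomize that stage. We also find the exact constant for fully sequential sampling, where the order is $(\log L)^r$, and the corresponding rates when the bias order is unknown.

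## 1. Introduction

Suppose a quantity $\theta\in\mathbb R$ can be simulated only with bias. A run at tuning parameter $\delta>0$ returns

$$\hat\theta(\delta)=\theta+b(\delta)+\frac{\varepsilon(\delta)}{\delta^{q_2}},\qquad |b(\delta)|\le B\delta^{q_1},\tag{1}$$

where $\varepsilon(\delta)$ is mean-zero noise and $q_1,q_2>0$. Central finite differences (CFD) have $(q_1,q_2)=(2,1)$, and forward finite differences (FFD) have $(1,1)$. The average of $n$ runs at the best $\delta$ has mean square error (MSE) of order $n^{-r}$, where $r=q_1/(q_1+q_2)$. That $\delta$ depends on $B$, which is rarely known.

Lam, Zhang and Zhang (2023) treat this ignorance as a game. They minimize the worst-case asymptotic ratio between the MSE of a weighted estimator and that of a given sample average, and obtain values below one. Li, Lam and Peng (2026) show that a pilot stage of negligible size suffices to match even the *oracle*, that is, the sample average tuned with the true constants. Both results fix the model before letting $n\to\infty$. At any given budget, however, some models have not reached their asymptotic regime. For example, a pilot cannot see a bias that levels off below the smallest $\delta$ it tries.

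We therefore let the adversary move last. For $B$ known up to a factor $L$, we study

$$R_k=\inf_{k\text{-stage procedures}}\ \sup_{\text{models}}\ \frac{\text{MSE of the procedure}}{\text{MSE guaranteed by the oracle}}.\tag{2}$$

We determine $R_k$ up to a factor $1+o(1)$ as $L\to\infty$, for every $k$. Its order is $(\log^2L)^r$ with one stage, $(\log L\log\log L)^r$ with two, and so on, down to $(\log L)^r$ with fully sequential sampling. The loss persists however large the budget is.

The constants reveal two further facts. First, with finitely many stages, a small pilot is suboptimal: the first stage must receive a fraction $1-o(1)$ of the budget. Second, randomizing the first stage lowers the minimax ratio by the factor $(2+q_2/q_1)^r$, which is $1.84$ for CFD.

Section 2 discusses earlier work, and Sections 3 and 4 set up the comparison. Section 5 states and explains the main results. Section 6 treats an unknown bias order, and Section 7 concludes. Proofs are collected in the appendices.

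## 2. Related Literature

The tuning of sample averages in (1) is classical (Fox and Glynn 1989, Zazanis and Suri 1993). For known $B$, Lam, Li and Zhang (2021) show that CFD is minimax among linear estimators, and minimax up to a constant factor among nonlinear ones. Our least favorable alternatives have the shape of their extremal functions. For unknown $B$, data-driven tuning is developed by Li and Lam (2020), Liang, Liu and Zhang (2024), and Li, Lam and Peng (2026). Their guarantees concern a fixed model, so our lower bounds do not contradict them.

In statistics, a logarithmic cost of pointwise adaptation was discovered by Lepski (1990); see also Brown and Low (1996). Lepski and Spokoiny (1997) and Tsybakov (1998) obtain exact constants. Armstrong, Kline and Sun (2024) use a ratio like (2) to combine one biased and one unbiased estimator. In these works the data are given, whereas here the budget must also be divided among values of $\delta$. Our bound for a single nonrandom stage is essentially the Lepski–Spokoiny argument combined with an optimization of the design. We also use Lepski's rule as a subroutine, in the interval form of Goldenshluger and Nemirovski (1997).

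Repeated screening is a familiar device in sparse recovery (Haupt, Castro and Nowak 2011). Iterated logarithms describe the cost of limited adaptivity in best-arm identification (Agarwal et al. 2017), and our stage schedule follows that idea. Our sequential scan uses repeated sequential tests, as in quickest search (Lai et al. 2011). To our knowledge, the stage hierarchy for (1), its exact constants, and the gain from randomization have not appeared in this literature.

## 3. Background and Problem Setting

We take $q_1,q_2$ and a noise bound $\sigma$ as known.

**Assumption 1.** *Runs have the form (1) for every $\delta>0$, and $Ee^{s\varepsilon(\delta)}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$. Each run uses fresh, independent noise.*

Let $\Theta(B)$ be the class of these models, with $\theta$ unrestricted. Put

$$p=\frac{q_2}{q_1},\qquad r=\frac1{1+p},\qquad c_0=r^{-r}(1-r)^{-(1-r)}.$$

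The best worst-case MSE of a sample average over $\Theta(B)$ is

$$\mathrm{MSE}^*(B)=\min_{\delta>0}\left\{B^2\delta^{2q_1}+\frac{\sigma^2}{n\delta^{2q_2}}\right\}=c_0B^{2(1-r)}\left(\frac{\sigma^2}n\right)^r.\tag{3}$$

A *$k$-stage procedure* makes at most $n$ runs in at most $k$ batches. The size of a batch and its values of $\delta$ may depend on earlier batches and on a private random seed. The final estimate $\hat\theta_n$ is any measurable function of the outputs and the seed. We write $k=\infty$ when the number of batches is unrestricted.

Set $\log^{(0)}L=L$, $\log^{(k)}L=\max\{1,\log\log^{(k-1)}L\}$ and $\log^{(\infty)}L=1$. Let $\log^*L$ be the least $k$ with $\log^{(k)}L=1$.

## 4. A Minimax Comparison with the Oracle

### 4.1. The Risk Ratio

Suppose that only $B\in[B_0,LB_0]$ is known. We define

$$R_k=\inf_{k\text{-stage procedures}}\ \sup_{B_0\le B\le LB_0}\ \sup_{\Theta(B)}\frac{E(\hat\theta_n-\theta)^2}{\mathrm{MSE}^*(B)}.\tag{4}$$

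Let $R_k^{\rm det}$ be the same infimum over procedures with a nonrandom first-stage design. All asymptotic statements about these ratios are uniform in $B_0$, $\sigma$ and $n\ge(\log L)^3$.

A change of units simplifies the problem. Given any $A>0$, define $\delta_0$ and $\Delta_0$ by

$$\Delta_0=B_0\delta_0^{q_1}=\sigma\sqrt{A/n}\,\delta_0^{-q_2}.$$

Write $\delta=\delta_0e^{-t/q_1}$ and $B=B_0e^{(1+p)u}$, and divide all outputs by $\Delta_0$. A run at *location* $t$ then returns

$$Y(t)=\theta+b(t)+\sqrt{n/A}\,e^{pt}\xi,\qquad |b(t)|\le e^{(1+p)u-t},\tag{5}$$

where $\xi$ is sub-Gaussian with variance proxy $1$. The unknown *index* $u$ lies in $[0,\ell]$, where $\ell=r\log L$.

We say that one run costs *effort* $A/n$. The total effort is thus $A$, and an average with effort $a$ at $t$ has variance proxy $e^{2pt}/a$. The oracle value (3) becomes $c_0A^{-r}e^{2pu}$. Hence a procedure has worst-case ratio at most $A^r/c_0$ exactly when

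$$E(\hat\theta_n-\theta)^2\le e^{2pu}\quad\text{for every model of every index }u\in[0,\ell].\tag{6}$$

Our task is to find the least effort that makes (6) possible.

### 4.2. An Initial Example: Fixed Weights

Consider estimators $\sum_jw_j\hat\theta_j(\delta_j)$ with nonrandom $w_j$ and $\delta_j$. These include the weighted estimators of Lam, Zhang and Zhang (2023).

**Proposition 1.** *Over this class, the infimum in (4) is $(1+o(1))L^{2r(1-r)}/c_0$ as $L\to\infty$, and a sample average attains this value asymptotically.*

Fixed weights therefore lose a power of $L$ when the adversary moves last.

## 5. Multistage Estimators

### 5.1. Exact Minimax Risk Ratios

Define

$$\psi_1=\frac{4p^2(2p+1)}{p+1},\qquad \psi_k=4p(2p+1)\quad(k\ge2).$$

**Theorem 1.** *Let $1\le k<\infty$ and $\log^{(k)}L\to\infty$, where $k$ may vary with $L$. Under Assumption 1:*

1. *With a nonrandom first stage,*
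$$R_k^{\rm det}\sim\frac1{c_0}\left(\psi_k\log L\cdot\log^{(k)}L\right)^r.$$
2. *Over all $k$-stage procedures,*
$$R_k\sim\frac1{c_0}\left(\frac{\psi_k}{p+2}\log L\cdot\log^{(k)}L\right)^r.$$
3. *For fixed $f\in(0,1]$, a $k$-stage procedure with at most $fn$ expected runs in its first stage has worst-case ratio at least $(1-o(1))f^{-r}R_k$.*

**Theorem 2.** *Under Assumption 1, as $L\to\infty$,*
$$R_\infty\sim c_0\big(4(1-r)\log L\big)^r.$$
*This is attained without randomization.*

**Corollary 1.** *For large $L$, we have $R_k\asymp(\log L\cdot\log^{(k)}L)^r$ uniformly in $1\le k\le\infty$. In particular, $R_k=O(R_\infty)$ if and only if $k\ge\log^*L-O(1)$.*

Table 1 evaluates the constants. They are limits in iterated logarithms, and should not be read as numerical approximations at moderate $L$.

| Procedures | Order of the ratio | CFD ($r=2/3$) | FFD ($r=1/2$) |
|---|---|---|---|
| One stage, nonrandom | $(\log^2L)^r$ | 0.641 | 1.225 |
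| One stage | $(\log^2L)^r$ | 0.348 | 0.707 |
| $k\ge2$ stages, nonrandom first stage | $(\log L\log^{(k)}L)^r$ | 1.333 | 1.732 |
| $k\ge2$ stages | $(\log L\log^{(k)}L)^r$ | 0.724 | 1.000 |
| Fully sequential | $(\log L)^r$ | 2.289 | 2.828 |

*Table 1. Leading constants of the minimax risk ratio.*

### 5.2. Bias-Variance Balancing as a Search over Scales

We explain informally where the constants come from. The hard models have mean output $0$ at all locations below some $t$, while $\theta\approx e^{pt}$. A unit of effort at location $t+x$ separates such a model from the zero model with squared signal-to-noise ratio

$$\phi(x)=(1-e^{-x})^2e^{-2px}\mathbf 1\{x>0\}.$$

Direct calculation gives

$$\beta:=\int\phi=\frac1{2p(p+1)(2p+1)},\qquad \mu:=\sqrt{\max\phi}=r(1-r)^p.\tag{7}$$

Under the zero model, (6) permits an estimate of size $e^{pt}$ only with probability about $e^{-2pt}$. Confirming a discrepancy at $t$ therefore takes a squared signal-to-noise ratio of $4pt$.

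With one stage, this evidence must be collected at every $t$, which takes effort $4pt/\beta$ per unit length. With more stages, the first only has to shorten the list of candidates. Put $\lambda_k=\ell$ and $\lambda_{j-1}=\log\lambda_j$. Effort $2\lambda_1/\beta$ per unit length leaves a fraction $1/\lambda_2$ of the locations. These can be retested with effort of order $\lambda_2$ each, and so on. A sequential procedure can instead scan downward from $\ell$ with effort $4p/\mu^2$ per unit length. On reaching $t$, it has exactly the effort $4pt/\mu^2$ needed for confirmation. This suggests the totals

$$A_1^*=\frac{2p\ell^2}\beta,\qquad A_k^*=\frac{2\ell\lambda_1}\beta\quad(k\ge2),\qquad A_\infty^*=\frac{4p\ell}{\mu^2}.\tag{8}$$

Since $A_k^*\sim\psi_k\log L\log^{(k)}L$ and $\mu^{2r}=c_0^{-2}$, these are the values in Theorem 1, part 1, and Theorem 2.

Randomization helps because the loss is quadratic. A discrepancy $Z$ times the target error may be missed with probability $Z^{-2}$, and detecting it takes only a fraction $Z^{-2(1+p)}$ of the effort. We may therefore multiply the local effort by $U^{1+p}$, with $U$ uniform on $[0,1]$. The mean multiplier is $1/(p+2)$.

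Our estimators implement this in three steps. They compute a crude estimate, called the anchor. They search for the largest location at which the outputs disagree with it. If they find one, they correct the anchor using runs near that location. The finite-stage search uses weights of the form $a_1\delta^{2q_2}-a_2\delta^{q_1+2q_2}$. These are the two-decay weights of Lam, Zhang and Zhang (2023), cut off where they change sign.

## 6. Generalization to an Unknown Bias Order

Now let $\sigma=1$ and $\delta\in(0,1]$. Suppose that $|b(\delta)|\le\delta^q$ for an unknown $q\in[q_-,q_+]$, where $0<q_-<q_+$.

**Theorem 3.** *There are constants $0<c<C$ such that the following holds for all large $n$ and all $1\le k\le\infty$. Some $k$-stage procedure satisfies*
$$E(\hat\theta_n-\theta)^2\le\left(\frac{C\log n\cdot\log^{(k)}n}{n}\right)^{q/(q+q_2)}$$
*for every $q\in[q_-,q_+]$ and every model of order $q$. No $k$-stage procedure does so with $c$ in place of $C$.*

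A design fixed in advance thus pays the square of Lepski's logarithm, and about $\log^*n$ stages are needed to recover a single logarithm.

## 7. Conclusion

We have found the asymptotically exact cost of not knowing the bias constant, for every number of sampling stages, when the guarantee must hold uniformly at a given budget. The optimal designs differ from those suggested by fixed-model asymptotics: with finitely many stages, they devote almost all runs to a randomized exploration of scales. Our upper bounds require sub-Gaussian noise with a known bound. Exact constants under a variance assumption alone, and accurate values at moderate $L$, remain open.

## Appendix A. Proof of Proposition 1

Use (5) with $A=1$. The weights must sum to one because $\theta$ is unrestricted. Averaging the weights at equal locations preserves the bias and does not increase the variance, so we may assume they are equal there. Put

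$$b_*=\sum_j|w_j|e^{-t_j},\qquad V=n\sum_jw_j^2e^{2pt_j}.$$

The worst-case ratio at index $u$ is $(b_*^2e^{2u}+Ve^{-2pu})/c_0$. The Hölder and Cauchy–Schwarz inequalities give

$$1\le\sum_j|w_j|\le b_*^{1-r}\Big(\sum_j|w_j|e^{pt_j}\Big)^r\le b_*^{1-r}V^{r/2}.$$

Taking $u=\ell$ and $u=0$ shows that $c_0$ times the worst-case ratio is at least

$$\max\{b_*^2e^{2\ell},V\}\ge(b_*^2e^{2\ell})^{1-r}V^r\ge L^{2r(1-r)}.$$

The ratio is convex in $u$. Evaluating it at the two endpoints shows that the sample average at $t=r\ell$ attains this bound asymptotically. ∎

## Appendix B. Lower Bounds in Theorems 1 and 2

**Conventions.** Fix $\eta\in(0,1/4)$. Limits are taken along any sequence with $\lambda_1\to\infty$, or with $\ell\to\infty$ in the sequential case. Constants $c,C>0$ may depend on $p$ and on fixed parameters such as $\eta$. They never depend on $k$, $\ell$, $n$ or the model. Since $\lambda_{j+1}=e^{\lambda_j}\ge e\lambda_j$, a sum of fixed nonzero powers of the $\lambda_j$ is within a constant factor of its largest term. Also, $k\le\log\ell$ eventually.

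Suppose a procedure satisfies (6) with effort $A$, and take the noise to be standard Gaussian. Let $P_0$ be the model $\theta=0$, $b\equiv0$, which has index $0$. For fixed $z>1$ and $t\in I=[\eta\ell,(1-\eta)\ell]$, let $P_{t,z}$ be the model

$$\theta=ze^{pt},\qquad b(s)=-ze^{pt}\min\{1,e^{t-s}\}.$$

It has index $t+r\log z$, which lies in $[0,\ell]$ for large $\ell$. Its MSE is therefore at most $\theta^2z^{-2r}$. With $F_t=\{|\hat\theta_n|>\eta e^{pt}\}$, Markov's inequality gives

$$P_0(F_t)\le\eta^{-2}e^{-2pt},\qquad P_{t,z}(F_t^c)\le(1-\eta)^{-2}z^{-2r}.\tag{9}$$

A run at $s$ separates these two models with squared signal-to-noise ratio $(A/n)z^2\phi(s-t)$.

### B.1. Sequential procedures

Take $t=(1-\eta)\ell$ and $z^{2r}=(1-\eta)^{-3}$. By (9), $P_{t,z}(F_t)\ge\eta$. Under $P_{t,z}$, the log-likelihood ratio $\Gamma$ is a mean-zero martingale with variance at most $z^2\mu^2A$, plus a term at most $z^2\mu^2A/2$.

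Suppose that $z^2\mu^2A\le4(1-2\eta)pt$ along a subsequence. Chebyshev's inequality and a change of measure then give

$$P_{t,z}(F_t)\le P_{t,z}\big(\Gamma>2(1-\eta)pt\big)+e^{2(1-\eta)pt}P_0(F_t)\to0,$$

a contradiction. Letting $\eta\downarrow0$ yields $A\ge(1-o(1))A_\infty^*$.

### B.2. Finitely many stages

Let the expected first-stage effort be at most $fA$. We may assume $A\le A_k^*/f$, since otherwise there is nothing to prove. Define

$$H_j(t)=\frac An\sum_{\text{runs }i\text{ in stage }j}\phi(s_i-t),$$

where $s_i$ is the location of run $i$. For every realization, $\int H_j\le\beta A$. Moreover, $\int EH_1\le\beta fA$, and the law of $H_1$ does not depend on the model. Under $P_{t,z}$, given the seed and the earlier stages, the log-likelihood ratio $\Gamma_j$ of stage $j$ is normal with mean $z^2H_j(t)/2$ and variance $z^2H_j(t)$.

Put $\Lambda(t)=2pt$ if $k=1$, and $\Lambda(t)=\lambda_1$ otherwise. In both cases $2\int_0^\ell\Lambda=\beta A_k^*$. Let

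$$E_0=\{z^2H_1(t)\le2(1-2\eta)\Lambda(t)\}.$$

We claim that

$$\frac1{|I|}\int_IP_{t,z}(E_0\cap F_t)\,dt\to0.\tag{10}$$

Set $\gamma_1=(1-\eta)\Lambda(t)$ and $\gamma_j=\lambda_j^{1-\eta/2}$ for $j\ge2$. Define the events

$$E_j=E_{j-1}\cap\{\Gamma_1+\dots+\Gamma_j\le\gamma_j\}.$$

Chebyshev's inequality gives $P_{t,z}(E_0\setminus E_1)\le2/(\eta^2\Lambda(t))\to0$.

For $j\ge2$, we eventually have $\gamma_{j-1}\le(1-\eta)\log\lambda_j\le\gamma_j/4$. Since $H_j$ is determined before stage $j$, a change of measure on the first $j-1$ stages gives

$$P_{t,z}\big(E_{j-1},\ z^2H_j(t)>\gamma_j\big)\le e^{\gamma_{j-1}}\frac{z^2E_{P_0}H_j(t)}{\gamma_j}\le z^2\lambda_j^{-\eta/2}E_{P_0}H_j(t).$$

The average of the right side over $I$ is at most $C\lambda_1\lambda_j^{-\eta/2}$. If instead $z^2H_j(t)\le\gamma_j$, the event $E_{j-1}\setminus E_j$ requires $\Gamma_j>3\gamma_j/4$. This has conditional probability at most $16/\gamma_j$. Summed over $j\ge2$, these bounds are $O(\lambda_1e^{-\eta\lambda_1/2})=o(1)$.

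Finally, $P_{t,z}(E_k\cap F_t)\le e^{\gamma_k}\eta^{-2}e^{-2pt}\to0$ uniformly on $I$. This proves (10).

Put $V(t)=H_1(t)/(2(1-2\eta)\Lambda(t))$ and $y=z^{-2}$. By (9) and (10), for each $y\in(0,1)$,

$$P(V(t)\le y)\le(1-\eta)^{-2}y^r+e_y(t),\tag{11}$$

where $0\le e_y\le1$ and the average of $e_y$ over $I$ tends to zero.

We now use $EV\ge\int_0^1P(V>y)\,dy$ and dominated convergence in $y$. The values of $\Lambda$ on $I$ are within a constant factor of one another, so

$$\beta fA\ge\int_IEH_1\ge2(1-2\eta)\left(1-\frac{(1-\eta)^{-2}}{1+r}-o(1)\right)\int_I\Lambda.$$

Since $r/(1+r)=1/(p+2)$, letting $\eta\downarrow0$ gives $fA\ge(1-o(1))A_k^*/(p+2)$. This is the lower bound in part 2. Together with the upper bound below, it also gives part 3.

If the first stage is nonrandom, the left side of (11) is $0$ or $1$. Taking $y=(1-\eta)^{3/r}$ gives $\mathbf 1\{V(t)\le y\}\le e_y(t)/\eta$. Thus $V>y$ outside a subset of $I$ of length $o(\ell)$. Integrating $H_1$ and letting $\eta\downarrow0$ gives $A\ge(1-o(1))A_k^*$, the lower bound in part 1. ∎

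## Appendix C. Upper Bounds in Theorems 1 and 2

Put $g=\log^2\ell$. Fix $h\in(0,\eta]$ and an integer $K$ such that

$$\beta':=h\sum_{i=1}^K\phi(ih)\ge(1-\eta)\beta,$$

and put $\rho=(1+\eta)^2e^{2ph}$.

Sample sizes are rounded up. Every prescribed effort below is at least a constant, whereas one run costs $A/n=O(1/\ell)$. Rounding therefore changes the total effort by a factor $1+o(1)$, and it only lowers variance proxies.

### C.1. Anchor and correction

Lepski's rule on a set $W$ of consecutive integers, with effort $a$ and width $\kappa$, is defined as follows. For each $s\in W$, form an average $\bar Y_s$ with effort $a$, and let

$$J_s=[\bar Y_s-\kappa e^{ps},\ \bar Y_s+\kappa e^{ps}].$$

Take the smallest $s$ for which $\bigcap_{s'\in W,\,s'\ge s}J_{s'}$ is nonempty, and return the midpoint of this intersection.

**Lemma 1.** *Suppose $v\in W$ and $|b(s)|\le\kappa e^{ps}/2$ for all $s\ge v$. With probability at least $1-2|W|e^{-a\kappa^2/8}$, the rule has error at most $2\kappa e^{pv}$.*

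*Proof.* With this probability, the noise in each $\bar Y_s$ is at most $\kappa e^{ps}/2$ in absolute value. Then $\theta\in J_s$ for all $s\ge v$, so both $\theta$ and the output lie in $J_v$. ∎

The *anchor* $\tilde\theta$ is the output of this rule with $W=\{0,\dots,\lceil\ell\rceil\}$, $a=\eta$ and $\kappa=\ell^{2/3}$. Its runs belong to the first stage and do not depend on the seed. Write

$$D=\theta-\tilde\theta,\qquad Z=|D|e^{-pu}.$$

A *search* uses other runs. It returns either nothing or an *alarm* at a location $\hat v\le\ell+g$. If it returns nothing, we set $\hat\theta_n=\tilde\theta$. Otherwise we make a *correction*. We apply Lepski's rule to separate runs, with

$$W=\mathbb Z\cap[\hat v-4g,\hat v+4g],\qquad a=\log^5\ell,\qquad\kappa=1/\log\ell.$$

We then let $\hat\theta_n$ be the projection of its output onto the interval $\tilde\theta\pm e^{p(\hat v+2g)}$.

A *miss* is the event that there is no alarm or that $\hat v<u-g$.

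**Lemma 2.** *Suppose that, conditionally on any anchor with $Z\le\ell$, and uniformly in the anchor and the model,*

$$E\big[e^{2p\hat v};\ \hat v>u+g\big]\le e^{-c\ell},\tag{12}$$

$$Z^2P(\mathrm{miss})\le\rho+o(1).\tag{13}$$

*Then $E(\hat\theta_n-\theta)^2\le(\rho+o(1))e^{2pu}$, uniformly in the model.*

*Proof.* Lemma 1 with $v=\lceil u\rceil$ gives $P(Z>\ell)\le e^{-c\ell^{4/3}}$. The anchor always lies in $J_{\lceil\ell\rceil}$, and the correction moves it by at most $e^{p(\ell+3g)}$. Hence $E(\hat\theta_n-\theta)^4\le e^{C\ell}$. By Cauchy–Schwarz, the event $\{Z>\ell\}$ contributes $o(1)$ to the MSE.

Now assume $Z\le\ell$, and measure errors in units of $e^{pu}$. There are three cases.

*No alarm, or $\hat v<u-3g$.* The error is at most $Z+e^{-pg}$, whose square is $Z^2+o(1)$.

*An alarm with $u-3g\le\hat v\le u+g$.* Lemma 1 applies with $v=\lceil u+r\log(2/\kappa)\rceil$. The error before projection is at most $C\kappa^r=o(1)$, except with probability $Cge^{-(\log^3\ell)/8}$. The final error never exceeds $\ell+e^{3pg}$, so this exception contributes $o(1)$. Otherwise the final error is at most $\max\{Z,o(1)\}$, because the projection lies between the anchor and the unprojected value. If also $\hat v\ge u-g$, the projection interval contains $\theta$, and the final error is $o(1)$.

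*An alarm with $\hat v>u+g$.* The error is at most $2e^{p(\hat v+2g)}$. By (12), this case contributes at most $4e^{4pg-c\ell}=o(1)$.

The total is at most $Z^2P(\mathrm{miss})+o(1)$, and (13) completes the proof. ∎

In the rest of this appendix, probabilities are conditional on an anchor with $Z\le\ell$.

### C.2. The search with finitely many stages

**First stage.** Fix an integer $m\ge1$. The choice $m=1$ gives a nonrandom design. Divide the grid $G=h\mathbb Z\cap[-\log m,\ell+1]$ into consecutive blocks of length $\sqrt\ell$, the last possibly shorter. Label the blocks cyclically with the values $U=1/m,2/m,\dots,1$, starting at a uniformly random point of the cycle. Every location then has a label satisfying $P(U\le x)\le x$ for $x\ge0$.

For a block with label $U$ and largest point $t_{\max}$, put

$$\Lambda=\begin{cases}2pt_{\max}+\eta\ell,&k=1,\\(1+3\eta)\lambda_1,&k\ge2,\end{cases}\qquad \tau=U^{-(1+p)/2},\qquad \pi=\frac{2\Lambda}{(1-\eta)^2\beta'\tau^2}.$$

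Form an average with effort $h\pi$ at each point of the block and at the next $K$ points of $h\mathbb Z$. Different blocks use separate runs. For $t$ in the block, define

$$T_t=\frac{he^{-pt}}{\beta'}\sum_{i=1}^K(1-e^{-ih})e^{-2pih}\big(\bar Y_{t+ih}-\tilde\theta\big),\tag{14}$$

and *flag* $t$ if $|T_t|\ge\tau$. The statistic $T_t$ has variance proxy $1/(\pi\beta')$.

For every value of the seed, the effort used is at most

$$(1+O(\eta)+o(1))\,A_k^*\cdot\frac1m\sum_{i=1}^m\left(\frac im\right)^{1+p},\tag{15}$$

where the constant in $O(\eta)$ depends only on $p$. Indeed, $\Lambda$ varies by a factor $1+o(1)$ over each cycle of $m$ blocks.

Let $M_t=ET_t$, which does not depend on $\pi$. By (5), there is a constant $C_0\ge1$ such that

$$|M_t|\le C_0e^{-pt}\big(|D|+e^{(1+p)u-t}\big).$$

If $e^{(1+p)u-t}\le|D|$, then $\operatorname{sign}(D)(D+b(t+ih))\ge|D|(1-e^{-ih})$. For such $t$,

$$|D|e^{-pt}\le|M_t|\le2C_0|D|e^{-pt}.\tag{16}$$

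Call $t$ *quiet* if $|M_t|\le\eta$, and *loud* if $|M_t|\ge1$. For large $\ell$, every $t>u+g$ is quiet. A quiet location is flagged with probability at most $2e^{-\Lambda}$.

**Detection in the first stage.** Condition (13) is trivial if $Z^2\le\rho$, so suppose $Z^2>\rho$. Let $t^*$ be the smallest grid point at or above $u-\log\min\{Z,\sqrt m\}$. This point does not depend on the seed, and (16) holds for all $t\ge t^*$.

Except with probability $\rho/Z^2$, the label of $t^*$ satisfies $U\ge\rho/Z^2$. We call such a label *favorable*. It gives $\min\{Z,\sqrt m\}\ge U^{-1/2}$, and hence

$$|M_{t^*}|\ge Z\min\{Z,\sqrt m\}^pe^{-ph}\ge\max\{(1+\eta)\tau,\ Ze^{-ph}\}.\tag{17}$$

In particular, $t^*$ is loud and $|M_{t^*}|-\tau\ge cZ$. Given a favorable label, $t^*$ fails to be flagged with probability at most $e^{-c\lambda_1Z^2}$.

**The case $k=1$.** The alarm is the largest flagged location. Correction runs are made in advance at every integer in $[-\log m-4g,\ell+1+4g]$, at a cost $O(\ell\log^5\ell)=o(A_1^*)$. Condition (12) holds because

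$$\sum_{t\in G}2e^{2pt-\Lambda}\le C\ell e^{-\eta\ell}.$$

There is no miss if $t^*$ is flagged. Thus $Z^2P(\mathrm{miss})\le\rho+Z^2e^{-c\lambda_1Z^2}\le\rho+C/\lambda_1$, which is (13).

**The case $k\ge2$.** By (16), at most

$$N_0=\left\lceil\frac{\log(2C_0/\eta)}{ph}\right\rceil+1$$

grid points above $t^*$ are neither quiet nor loud. For $2\le j\le k$, put

$$\nu_j=\left\lceil\ell\lambda_j^{-1-\eta}+\frac{16}\eta\right\rceil,\qquad n_j=K\nu_j+\begin{cases}\lceil2g/h\rceil,&j<k,\\N_0,&j=k.\end{cases}$$

Stage $j$ retains the $n_j$ largest locations flagged in stage $j-1$, or all of them if there are fewer. For each retained $t$, it computes (14) from separate fresh runs with $\pi\beta'=32(2p+3)\lambda_j$. It flags $t$ if $|T_t|\ge1/2$. Stage $k$ also makes the correction runs for all its retained locations. The alarm is the largest location flagged in stage $k$.

Since $n_k=O(1)$, these stages use effort at most

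$$C\sum_{j=2}^kn_j\lambda_j+O(\log^7\ell)=O(\ell)=o(A_k^*).$$

In stage $j\ge2$, a retained quiet location is flagged with probability at most $2e^{-(2p+3)\lambda_j}$. A retained loud location fails to be flagged with probability at most $e^{-\lambda_jM_t^2}$. The first bound with $j=k$, summed over $G$, proves (12).

To prove (13), we first bound the number of quiet flags. For each $j\ge2$, a quiet location is flagged in stage $j-1$ with probability at most $2\lambda_j^{-1-3\eta}$. Split the grid indices into their $K$ residue classes. Within a class, the statistics use disjoint runs and are independent given the past. The probability of at least $K\nu_j$ quiet flags is therefore at most

$$K\binom{|G|}{\nu_j}\big(2\lambda_j^{-1-3\eta}\big)^{\nu_j}\le K\big(C\lambda_j^{-2\eta}\big)^{\nu_j}\le K\lambda_j^{-\eta\nu_j}.$$

If $\lambda_j\ge\ell^{1/4}$, this is at most $K\ell^{-4}$. Otherwise $\nu_j\ge\sqrt\ell$, and it is at most $Ke^{-\eta\sqrt\ell}$. Thus, except with probability $\ell^{-3}$, stage $j-1$ has fewer than $K\nu_j$ quiet flags for every $j$.

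Suppose this holds and the label of $t^*$ is favorable. At most $2g/h$ locations above $t^*$ are not quiet. Hence, for $j<k$, the point $t^*$ is retained in stage $j$ whenever it was flagged in stage $j-1$.

If $t^*$ is flagged in stage $k-1$, consider the largest loud location flagged in that stage. It is at least $t^*$, and fewer than $n_k$ flagged locations lie above it. It is therefore retained. It is flagged again except with probability $e^{-\ell}$, and then there is no miss.

Combining these bounds with (17) gives

$$Z^2P(\mathrm{miss})\le\rho+\sum_{j<k}Z^2e^{-c\lambda_jZ^2}+Z^2(\ell^{-3}+e^{-\ell})\le\rho+\frac C{\lambda_1}+o(1).$$

This proves (13).

**Completion of Theorem 1.** The anchor costs $O(\ell)=o(A_k^*)$, so a total effort $A$ of the form (15) suffices. By Lemma 2, the worst-case ratio is at most $(\rho+o(1))A^r/c_0$. Taking $m=1$ and letting $\eta\downarrow0$ proves the upper bound in part 1. As $m\to\infty$, the average in (15) tends to $1/(p+2)$, which proves the upper bound in part 2. ∎

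### C.3. The sequential search

Put $\alpha=4p/\mu^2$ and $A=(\alpha+(\alpha+2)\eta)\ell$. After computing the anchor, standardize each output as $X=e^{-pt}(Y(t)-\tilde\theta)$. Its mean is $d_t=e^{-pt}(D+b(t))$. An average of such outputs with effort $a$ has variance proxy $1/a$. The search has three steps.

1. **Scan.** Visit the points of $h\mathbb Z\cap[0,\ell+g/4]$ in decreasing order. At each point run two tests, one for each sign, using separate runs. A test tracks the sum $S=(A/n)\sum(\pm X-\mu/2)$ and is *dismissed* as soon as $S\le-ph/\mu$. If a test reaches effort $\sqrt\ell$ without dismissal, stop the scan and call its location $v$.
2. **Select.** Spend effort $\sqrt\ell$ at each point of $h\mathbb Z\cap[v-g/2,v]$. Let $\hat t$ be the point with the largest absolute standardized average.
3. **Confirm.** Spend effort $\alpha(v+\eta\ell)$ at $\hat t$. Return the alarm $\hat v=v$ if the absolute standardized average is at least $\mu$.

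We reserve effort $O(\log^7\ell)$ for the correction. The search returns nothing if all tests are dismissed, if confirmation fails, or if the remaining budget runs out.

**False alarms.** For $t>u+g/4$, we have $|d_t|\le(\ell+1)e^{-pg/4}=o(1)$. Call this range the *quiet zone*. If $v>u+g$, then $\hat t$ lies in it. The conditional probability of confirmation is then at most

$$2\exp\{-(2p-o(1))(v+\eta\ell)\}\le e^{-2pv-c\ell}.$$

This proves (12).

**Cost of the quiet zone.** A test in this zone survives to effort $\sqrt\ell$ with probability at most $e^{-c\sqrt\ell}$. By a union bound and the maximal inequality for sub-Gaussian martingales, the following statements hold together except with probability $O(\ell^{-3})$:

- No test in the quiet zone stops the scan.
- Every noise variable satisfies $|\xi|\le2\sqrt{\log n}$. This fails with probability at most $2/n\le2\ell^{-3}$.
- The running sum of the noise increments $\pm\sqrt{A/n}\,\xi$ over all tests stays within $\pm\ell^{2/3}$.

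Since $A\log n/n\to0$, every increment of $S$ in the quiet zone is then $o(1)$. Each test there, finished or not, thus has $S\ge-ph/\mu-o(1)$. There are at most $2(\ell-u)/h+2$ such tests. If they have used total effort $a$, adding their values of $S$ gives

$$-\frac{2p(\ell-u)}\mu-o(\ell)\le-\Big(\frac\mu2-o(1)\Big)a+\ell^{2/3}.$$

Hence $a\le\alpha(\ell-u)+o(\ell)$.

**Misses.** As before, we may assume $Z^2>\rho$. Put $z=Ze^{-ph}>1+\eta$, and let $t_0$ be the smallest grid point at or above $u-\log(1-r)$. For $t\ge t_0$, we have $|b(t)|\le(1-r)|D|$. Therefore

$$\operatorname{sign}(D)\,d_{t_0+ih}\ge\mu ze^{-pih},\qquad i\ge0.\tag{18}$$

Consider a test whose signed observations have mean $d>\mu/2$. The process $e^{-(2d-\mu)S}$ is a nonnegative supermartingale. The test is thus dismissed with probability at most $e^{-ph(2d/\mu-1)}$.

All points with $2ze^{-pih}>1$ lie below $u+g/4$, because $z\le\ell$. They are therefore in the range of the scan. By (18), the probability that the scan dismisses all tests at locations $t\ge t_0$ is at most

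$$\exp\Big\{-ph\sum_{i\ge0}(2ze^{-pih}-1)_+\Big\}\le\exp\Big\{-\int_0^\infty(2ze^{-x}-1)_+\,dx\Big\}=2ze^{1-2z}.\tag{19}$$

Outside this event and the exceptional events above, the scan stops at some $v\in[t_0,u+g/4]$. Scanning below the quiet zone and selecting cost $O(g\sqrt\ell)$. Including the anchor, confirmation and correction, the total effort is at most

$$\eta\ell+\alpha(\ell-u)+\alpha(u+g/4+\eta\ell)+o(\ell)<A.$$

The budget therefore does not run out.

The selection window contains $t_0$, where $|d_{t_0}|\ge(1+\eta)\mu$. Except with probability $Cge^{-c\sqrt\ell}$, all selection averages are within $\eta\mu/4$ of their means, and then $|d_{\hat t}|\ge(1+\eta/2)\mu$. In that case confirmation fails with probability at most $e^{-c\ell}$. Since $\max_{z>0}2z^3e^{1-2z}=27/(4e^2)<1$, the bound (19) gives

$$Z^2P(\mathrm{miss})\le e^{2ph}\,2z^3e^{1-2z}+O(1/\ell)\le\rho+o(1).$$

This proves (13). Applying Lemma 2 and letting $\eta\downarrow0$ completes the proof of Theorem 2. ∎

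## Appendix D. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Theorem 1 holds along every sequence with $\log^{(k)}L\to\infty$. There is therefore a constant $\Lambda_0>1$ such that its formula is correct within a factor $2$ whenever $\log^{(k)}L\ge\Lambda_0$.

Otherwise, let $k'<k$ be the last index with $\log^{(k')}L\ge\Lambda_0$. For large $L$, we have $k'\ge1$ and $\log^{(k')}L\le e^{\Lambda_0}$. The claim follows from $R_\infty\le R_k\le R_{k'}$ and Theorem 2. ∎

*Proof of Theorem 3.* Let $A$ be a fixed multiple of $\log n\log^{(k)}n$, and put $\delta_q=(A/n)^{1/(2(q+q_2))}$. For a working value of $q_1$, use the coordinates of Section 4.1 with

$$\delta_0=\delta_{q_+},\qquad\Delta_0=\sqrt{A/n}\,\delta_0^{-q_2}.$$

Let $u$ be the location of $\delta_q$. It ranges over $[0,\ell]$, where $\ell/\log n$ tends to a positive constant that does not depend on the multiple chosen in $A$. Moreover,

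$$\Delta_0^2e^{2pu}=\delta_q^{2q}=(A/n)^{q/(q+q_2)}.$$

For the upper bound, take $q_1=q_-$. For $\delta\le\delta_q$, we have $\delta^q\le\delta_q^q(\delta/\delta_q)^{q_-}$. The bias bound in (5) therefore holds at all $t\ge u$. With $m=1$, Sections C.1 and C.2 use that bound only at these locations. The procedure samples only at $t\ge-4g$, where $\delta\le1$ for large $n$.

Fix a small $\eta$ and, if necessary, use $k'$ stages as in the proof of Corollary 1. If the multiple in $A$ is large enough, the procedure fits within the budget and has MSE at most $2\Delta_0^2e^{2pu}$. The factor $2$ can be absorbed into $C$.

For the lower bound, take $q_1=q_+$. Suppose a procedure has MSE at most $(A/n)^{q/(q+q_2)}$ for every $q$. Let $\delta'$ be the tuning parameter at a location $t\in I$. For fixed $z>1$, define $q$ by

$$(\delta')^{2(q+q_2)}=z^2A/n.$$

Then $q\in[q_-,q_+]$ for large $n$. In the original units, $P_{t,z}$ has $\theta=(\delta')^q$ and

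$$|b(\delta)|=(\delta')^q\min\{1,(\delta/\delta')^{q_+}\}\le\delta^q.$$

Its MSE is therefore at most $\theta^2z^{-2r_-}$, where $r_-=q_-/(q_-+q_2)$. The MSE under $P_0$ is at most $\Delta_0^2$. Hence (9) holds with $r_-$ in place of $r$.

Appendix B uses the risk bound only through (9). Section B.1 now gives $A\ge c'\ell$, and Section B.2 gives $A\ge c'\ell\lambda_1$ once $\lambda_1$ exceeds a constant, for some $c'>0$. If the multiple in $A$ is small enough, this is a contradiction. ∎
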